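# The price of balance: How leaf size must grow with the number of private trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Private random forests work best when their leaves are well populated, and Consul and Williamson proposed private median splits to achieve this. They divide the data among the trees, so the data required grows linearly with the size of the ensemble. We study how far this cost can be reduced.

Consider $T$ trees of depth $d$ with prescribed split attributes, grown under pure $\epsilon$-differential privacy ($\epsilon\le1$) on $n=m2^d$ tie-free records in $\{1,\dots,U\}^p$. Call a leaf *light* if it holds fewer than $3m/4$ records, and suppose that $d$ is large and $U\ge n^3$. With random split attributes, keeping the expected fraction of light leaves below 1% takes $m=\Theta(\min\{T,p\}\ln U/\epsilon)$. Our main result concerns avoiding light leaves altogether. For worst-case split attributes, $p\ge d^4$ and $T\ge p^2$, this takes
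$$m=\Theta\!\left(\frac{p\ln U+pd\,\ln\min\{T,p^d\}}{\epsilon}\right).$$
The price of an ensemble is thus linear in $T$ at first, later logarithmic, and finally constant. The mechanisms that beat linear growth take time exponential in $pd$.

## 1. Introduction

A decision tree trained on sensitive data answers queries about small groups of people. Under differential privacy (DP; Dwork et al., 2006) each answer is noisy, and a leaf with few records may convey almost nothing. Consul and Williamson (2020) therefore made balance the goal of tree construction. Their DiPriMe forest draws a random attribute at each node and splits at a private median.

Their analysis treats one split at a time. To obtain a forest, they give each of the $T$ trees its own share of the records. The usual alternative gives each tree its own share of the privacy budget. Either way, the standard analysis requires $T$ times as much data as for one tree. Yet all the trees describe the same dataset, so it is not clear that each must be paid for separately.

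We ask how large the average leaf size $m$ must be for a private mechanism to balance $T$ trees on the same records. Table 1 gives the answer.

| Guarantee | $T\le p$ | $p<T<p^2$ | $p^2\le T\le p^d$ | $T\ge p^d$ |
|---|---|---|---|---|
| At most 1% light leaves in expectation | $T\ln U$ | $p\ln U$ | $p\ln U$ | $p\ln U$ |
| No light leaf, with probability $9/10$ | $T\ln U$ | $p\ln U$, up to a factor $O(\ln p)$ | $p\ln U+pd\ln T$ | $p\ln U+pd^2\ln p$ |

*Table 1. The necessary and sufficient value of $\epsilon m$, up to absolute constants, for tie-free data, large $d$ and $U\ge n^3$. The first row holds for both random and worst-case split attributes. The second is for worst-case split attributes and $p\ge d^4$.*

Up to $p$ trees, the linear cost is unavoidable. Beyond that point, further trees are free if a small fraction of the leaves may be light. Eliminating the last light leaves costs an additional $pd\ln T$. When $U=2^{O(d)}$, this term exceeds the cost of the other 99% of the leaves by a factor of order $\ln T$.

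The matching bounds for this term are our main contribution. The upper bound grows all trees on one synthetic distribution and repairs them locally. The lower bound places records on the edges of a hypercube, so that each tree orients the edges. It shows that a forest without light leaves reveals $\Omega(pd\ln T)$ bits for every $m$ records.

Sec. 2 reviews differential privacy. Sec. 3 gives the model, the algorithm, the results and related work. Sec. 4 constructs the hard datasets, and the appendix contains the proofs.

## 2. Differential Privacy

Write $[k]=\{1,\dots,k\}$. A dataset consists of $n$ records in $[U]^p$, and two datasets are neighbors if they differ in one record. A mechanism is $\epsilon$-DP if the probability of any event changes by a factor of at most $e^\epsilon$ between neighbors. Throughout, $0<\epsilon\le1$. Privacy parameters add under adaptive composition.

**Laplace mechanism.** Adding independent Laplace noise of scale $\Delta/\epsilon$ to a vector of $\ell_1$-sensitivity $\Delta$ is $\epsilon$-DP.

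**Exponential mechanism** (McSherry and Talwar, 2007). Given $k$ candidates with scores of sensitivity $\Delta$, this $\epsilon$-DP mechanism selects one. With probability at least $1-\beta$, its score is within $(2\Delta/\epsilon)\ln(k/\beta)$ of the best.

**Packing.** Our lower bounds use the following standard principle (see Hardt and Talwar, 2010).

**Lemma 1.** *Let $\mathcal M$ be $\epsilon$-DP and let $D$ be a random dataset. If $\Pr[(D,F)\in E]\le\beta$ for every fixed output $F$, then $\Pr[(D,\mathcal M(D))\in E]\le e^{\epsilon n}\beta$.*

Indeed, every dataset is within $n$ replacements of a fixed $D_0$, and $\mathcal M(D_0)$ is independent of $D$.

## 3. Balanced private ensembles

**Measuring balance.** A *plan* assigns an attribute to every internal node of $T$ complete binary trees of depth $d\ge1$. A *random plan* makes these choices independently and uniformly, as in the basic DiPriMe algorithm.

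The plan is public. A mechanism outputs a threshold in $\{0,\dots,U\}$ for each internal node, and a record goes left if its value is at most the threshold. Put
$$L=2^d,\qquad m=n/L,\qquad T_*=\min\{T,p^d\},$$
and assume $L\le n\le U$. All $n$ records are routed through every tree. A leaf is *light* if it receives fewer than $3m/4$ of them.

A dataset is *tie-free* if the $n$ values of each attribute are distinct. We require privacy on all datasets, and balance only on tie-free ones, since ties can make balance impossible even without privacy.

**Growing the trees separately.** An error in a high split is halved at each later level, so most of the budget can be spent near the leaves. This gives a baseline that is linear in $T$.

**Lemma 2.** *For every plan there is an $\epsilon$-DP mechanism such that, on tie-free data, with probability at least $1-\beta$ every leaf count is within $1+\frac{64T}{\epsilon}\ln\frac{(U+1)TL}{\beta}$ of $m$.*

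### 3.1 Repaired median forests

Suppose now that $m\ge Cp\ln U/\epsilon$ for a large constant $C$.

**A private grid.** Apply Lemma 2, with budget $\epsilon/2$ and $\beta=1/400$, to $p$ trees of depth $d+7$, where tree $a$ splits only on attribute $a$. This divides each attribute into $128L$ intervals. Since $pL\le n\le U$, the error is $O(p\ln U/\epsilon)$, which is at most $m/128$. So with probability at least $399/400$, no interval holds more than $m/64$ records. We then call the grid *good*.

All later thresholds are interval endpoints. We may therefore regard records as points of $\mathcal X=[128L]^p$ and nodes as subsets of $\mathcal X$. Let $x$ be the histogram of the records, let $\bar x=x/n$, and put $\Lambda=\ln|\mathcal X|=\Theta(pd)$.

Let $\mathcal K$ be the convex set of distributions on $\mathcal X$ under which every value of every attribute has probability at most $1/(64L)$. It contains the uniform distribution. If the grid is good, it also contains $\bar x$.

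**Synthetic medians.** For a measure $\nu$ on $\mathcal X$, the *$\nu$-median* of a node is the smallest threshold that minimizes the absolute difference between the $\nu$-masses of its children.

We learn a suitable measure by multiplicative weights. Set $\eta=1/2000$ and $R=\lceil8\cdot10^6\Lambda\rceil$. The operation $\mathrm{Update}(y,B)$ multiplies $y$ by $e^{-\eta}$ on $B$ and normalizes, obtaining $\tilde y$. It returns the $y'\in\mathcal K$ that minimizes $\mathrm{KL}(y'\|\tilde y)$.

**Occupancy tests.** Set
$$\lambda=\frac1{100|\mathcal X|},\qquad \alpha=\frac{\epsilon}{6R+4\ln(1/\lambda)},\qquad \psi(t)=e^{-\alpha(t-13m/16)}.$$
Draw independent integers $Z_u\ge0$ for $u\in\mathcal X$, once, with $\Pr[Z_u=k]=(1-\lambda)\lambda^k$. Put $x'=x+Z/\alpha$. A *test* of a set $Q\subseteq\mathcal X$ passes with probability $\exp(-\psi(x'(Q)))$ and otherwise fails.

**Repair.** When a leaf fails, we delete its synthetic mass and rebuild only those subtrees that have lost a noticeable fraction of their mass.

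In round $r$ below, $\nu$ always denotes $y_r$ restricted to the complement of the current set $B$, without normalization. To *grow* a node, discard its proper descendants and create new ones by taking $\nu$-medians from the top down. Each new node $w$ stores its current mass as $\nu^0(w)$, and each new leaf is untested. Let $\gamma=1/(64d)$.

**Algorithm 1: Repaired median forest**

1. Build the grid, draw $Z$, and let $y_1$ be uniform on $\mathcal X$.
2. For $r=1,\dots,R$:
   - Set $B=\emptyset$ and grow every root.
   - While $y_r(B)\le1/64$ and some leaf is untested:
     - Take the first untested leaf $\ell$ and test $\ell\setminus B$. If the test fails, set $B\leftarrow B\cup\ell$.
     - If still $y_r(B)\le1/64$, scan each tree from the top down. Grow every node that has a child $w$ with $\nu(w)<(1-\gamma)\nu^0(w)$.
   - If $y_r(B)\le1/64$, output the forest and stop. Otherwise set $y_{r+1}=\mathrm{Update}(y_r,B)$.
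3. Output an arbitrary fixed forest.

**Privacy analysis.** Given the grid, the data enter only through the tests. A point may belong to many tested sets, but to at most one failed set per round. Appendix A.2 shows that the whole sequence of outcomes is therefore $\epsilon/2$-DP. Together with the grid, Algorithm 1 is $\epsilon$-DP.

### 3.2 Utility analysis

Below, $C$, $c$ and $d_0$ are positive absolute constants, which we have not optimized. We first allow a small fraction of light leaves.

**Theorem 1 (Most leaves: upper bound).** *If $\epsilon m\ge C\min\{T,p\}\ln U$, then every plan has an $\epsilon$-DP mechanism whose expected fraction of light leaves is at most $1/100$ on every tie-free dataset.*

**Theorem 2 (Most leaves: lower bound).** *Let $d\ge d_0$ and $U\ge n^3$. Consider a mechanism that is $\epsilon$-DP for each plan and is given a random plan. If its expected fraction of light leaves is at most $1/4$ on every tie-free dataset, then $\epsilon m\ge c\min\{T,p\}\ln U$.*

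So for $T\le p$, no method of choosing thresholds removes the factor $T$, even with DiPriMe's own choice of attributes. We next require balance at every leaf.

**Theorem 3 (Every leaf: upper bound).** *If*
$$\epsilon m\ge C\min\{\,T\ln U,\;\; p\ln U+pd\ln(2dT_*)\,\},$$
*then every plan has an $\epsilon$-DP mechanism that, on every tie-free dataset, produces no light leaf with probability at least $9/10$.*

**Theorem 4 (Every leaf: lower bound).** *Let $d\ge d_0$, $U\ge n^3$, $p\ge d^4$ and $T\ge p^2$, and suppose that $\epsilon m\le c\,pd\ln T_*$. Then there is a plan for which every $\epsilon$-DP mechanism, on some tie-free dataset, produces a light leaf with probability at least $1/2$.*

**Corollary 4.1.** *Let $d\ge d_0$, $U\ge n^3$ and $p\ge d^4$. Suppose that $T\le p$ or $T\ge p^2$. Put $\Phi=T\ln U$ in the first case and $\Phi=p\ln U+pd\ln T_*$ in the second. The guarantee of Theorem 3 is attainable for every plan if $\epsilon m\ge C\Phi$, and is unattainable for some plan if $\epsilon m\le c\Phi$.*

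### 3.3 Related work

**Private trees.** Consul and Williamson (2020) bound the imbalance of one private median split. Cormode et al. (2012) study private kd-trees and geometrically varying budgets for their counts. Lemma 2 is a routine use of such non-uniform budgets.

Recent work identifies well-populated nodes in a given tree (Bao et al., 2026) and uses such information to prune random forests (Lebeda et al., 2026). The latter paper analyzes the whole forest under approximate DP and derives a lower bound for deep trees from sparse histograms. Our trees must be complete, and their thresholds may depend on the data. We know of no earlier lower bound on leaf size that grows with the number of trees.

**Private query release.** One could first release the counts of all boxes and then grow the trees. For general query families under pure DP, the best error bounds grow as $\sqrt n$ (Fitzsimons, 2026; Zou, 2026). So does the pure-DP relative-error bound of Ghazi et al. (2025), whose polylogarithmic bound requires approximate DP. An error of order $\sqrt n$ is smaller than a leaf only when $m\gtrsim2^d$.

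For boxes specifically, Dwork et al. (2015) obtain an error with a $(\log n)^{O(p)}$ term. Our grid follows their idea of first partitioning each attribute privately. The bound in Theorem 3 is polynomial in both $p$ and $d$.

**Techniques.** Theorem 1 is a direct application of private multiplicative weights (Hardt and Rothblum, 2010; Hardt et al., 2012). Charging a record only when it is deleted goes back to Gupta et al. (2010) and Kaplan et al. (2021), under approximate DP. Obtaining pure DP through a rare perturbation of the input histogram appears in Zou (2026). Our tests combine these two ideas. The repair step is partial rebuilding, as used for dynamic search trees (Overmars, 1983).

Selecting subsets of records through blocks of attributes is familiar from lower bounds for itemset sketches (Liberty et al., 2016). A balanced tree cannot discard the unselected records, which is why we use a hypercube. The exposure argument in Lemma 6 is in the style of Kleitman and Winston (1982).

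## 4. Hard datasets

### 4.1 Clusters along a diagonal

For Theorem 2, divide the record indices $[n]$ into $K=L/16$ consecutive *clusters*, each of size at most $\lceil16m\rceil\le17m$. Let $V=\lfloor U/n^2\rfloor$. For $i\in[K]$ and $z\in[V]$, let *slot* $(i,z)$ be the set of values
$$((i-1)V+z-1)\,n+j,\qquad j\in[n].$$
The slots are disjoint subsets of $[U]$.

For each cluster $i$ and attribute $a$, draw $z_{ia}\in[V]$ independently and uniformly. If record $j$ lies in cluster $i$, its value in attribute $a$ is the $j$th element of slot $(i,z_{ia})$.

Every attribute orders the records by index. The difficulty is that cutting a cluster along a new attribute requires finding a new slot.

### 4.2 Clusters on the edges of a hypercube

For Theorem 4, choose integers $h,q\ge1$ with
$$h\le d/2,\qquad p^{h+1}\le T,\qquad 4^q\le p^{1/8},\qquad hq\le m. \tag{1}$$
Set
$$P=\lfloor p/(2d)\rfloor,\quad W=2^{d-h-4},\quad M=qW,\quad \delta=\tfrac1{136},\quad \xi=\frac{\delta}{2h\,4^{q}}.$$

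**Lemma 3.** *If $d\ge d_0$ and $p\ge d^4$, there is an $M\times P$ binary matrix $\chi$ whose rows come in complementary pairs and which has the following property. For every $A\subseteq[P]$ with $|A|\ge\xi P$, at most $M/\sqrt W$ rows have ones in more than $3/4$ of the columns in $A$.*

**The plan.** Designate $hP\le p/4$ attributes as *selectors*, indexed by $[h]\times[P]$. The remaining attributes are *targets*. For every $s\in[P]^h$ and every target $a$, include a tree $(s,a)$. It uses selector $(k,s_k)$ throughout level $k$ for $k=1,\dots,h$, and attribute $a$ on the remaining $d-h$ levels. This gives at most $p^{h+1}$ trees, which we repeat as needed to reach $T$.

The nodes reached after $h$ splits are labeled by the vertices of the hypercube $\{0,1\}^h$. Each edge joins a vertex of even parity to one of odd parity.

**The records.** Each edge $e$ carries $M$ clusters $(e,i)$, $i\in[M]$. Each cluster has
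$$w=\lceil16m/(hq)\rceil\le17m/(hq)$$
records. There are $h2^{h-1}M=hqL/32$ clusters, which together hold between $n/2$ and $17n/32$ records. The remaining records, at most $n/2$ of them, are *ballast*.

**Selector values.** Let $e$ be an edge in direction $k$. In tree $(s,a)$, the *destination* of cluster $(e,i)$ is the even endpoint of $e$ if $\chi(i,s_k)=1$, and the odd endpoint otherwise.

For each $k'$, coordinate $k'$ of the destination depends on $s$ only through $s_{k'}$. Call it the cluster's *bit* for selector $(k',s_{k'})$. Give each selector distinct values in $[n]$, placing the bit-0 records first, the ballast next and the bit-1 records last.

**Target values.** For $I\in[W]$, let *window* $I$ be $\{(I-1)n+1,\dots,In\}$. For every target $a$ and edge $e$, draw an independent uniform bijection
$$\pi_{a,e}:[W]\times[q]\to[M].$$
In attribute $a$, place cluster $(e,\pi_{a,e}(I,j))$ in window $I$, and place the ballast in window 1. Within its window, each record takes the position given by its index in $[n]$.

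The resulting dataset $D_\pi$ is tie-free. Only the target values of the cluster records are random.

The ballast forces a balanced tree to send every cluster to its destination. Each vertex then receives a tree-dependent subset of the $hq$ incident clusters in each window. With $hq$ of order $\ln T_*$, some of these subsets are nearly empty. The forest must anticipate which ones, and doing so reveals a constant fraction of the entropy of $\pi$.

## 5. Discussion

Dividing resources among trees has the right dependence on $T$ until the number of trees reaches the number of attributes. For much larger ensembles, the dependence can be made logarithmic. Under the assumptions of Theorem 4, it cannot be improved further if every leaf must be well populated.

These results concern the amount of data required. Our constants are large, and the mechanisms that use the grid store a distribution on $2^{\Theta(pd)}$ points. We do not know whether an efficient mechanism can match them.

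For the every-leaf guarantee, we have not determined the exact rate when $p<T<p^2$, or for large ensembles when $p<d^4$. The hard plan in Theorem 4 is also structured. For random plans with $T>p$, Theorems 2 and 3 leave a factor $O(\ln(2dT_*))$ open.

# Appendix

## A. Sensitivity analysis

### A.1 Private medians (Lemma 2)

Leaves have height 0. At a node of height $k$, run the exponential mechanism with budget $\epsilon_k=\epsilon/(2Tk(k+1))$ and score $-|n_{\rm left}-n_{\rm right}|$, which has sensitivity 2.

For a fixed output forest, replacing a record affects at most two nodes per level of each tree. The privacy loss is therefore at most $\sum_k2T\epsilon_k\le\epsilon$.

On tie-free data the best score is at least $-1$. By a union bound, with probability at least $1-\beta$, every split at every height $k$ has imbalance at most
$$b_k=1+\frac4{\epsilon_k}\ln\frac{(U+1)TL}{\beta}.$$
A child's count is then within $b_k/2$ of half its parent's count. Hence every leaf count is within $\sum_k2^{-k}b_k$ of $m$. The identity $\sum_{k\ge1}k(k+1)2^{-k}=8$ gives the stated bound. ∎

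### A.2 Occupancy tests

Fix the grid and a complete sequence $o$ of test outcomes. These determine all the tested sets. Fix also a histogram $x$ and a point $u\in\mathcal X$, and let $e_u$ be the unit mass at $u$. For $t\ge0$, let $f(t)$ be the probability of $o$ on input $x+(t/\alpha)e_u$, averaged over $Z$.

Condition on $Z$. Write $\psi_Q=\psi(x(Q)+Z(Q)/\alpha)$, and let $H$ be the sum of $\psi_Q$ over the passed tests with $u\in Q$. Adding $(t/\alpha)e_u$ multiplies $\psi_Q$ by $e^{-t}$ whenever $u\in Q$. This has two effects on the probability of $o$.

- The passed tests together contribute a factor $e^{H(1-e^{-t})}$.
- Each failed test containing $u$ contributes a factor $(1-e^{-e^{-t}\psi_Q})/(1-e^{-\psi_Q})$. By concavity of $z\mapsto1-e^{-z}$, this lies in $[e^{-t},1]$. There are at most $R$ such tests.

Let $\mathbb E_o$ denote expectation over $Z$ conditioned on $o$, at $t=0$. We obtain
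$$e^{-Rt}\,\mathbb E_o\,e^{H(1-e^{-t})}\;\le\;\frac{f(t)}{f(0)}\;\le\;\mathbb E_o\,e^{H(1-e^{-t})}. \tag{2}$$

Taking $t=1$ is equivalent to increasing $Z_u$ by one, so $f(1)\le f(0)/\lambda$. The left inequality in (2) now gives $\mathbb E_o\,e^{H(1-1/e)}\le e^R/\lambda$.

Next take $t=\alpha$, which adds one record. Apply Jensen's inequality with exponent $(1-e^{-\alpha})/(1-e^{-1})\le2\alpha\le1$ to the right side of (2), and use $H\ge0$ on the left. This yields
$$e^{-\alpha R}\le\frac{f(\alpha)}{f(0)}\le(e^R/\lambda)^{2\alpha}.$$
Neighboring histograms have the form $x+e_u$ and $x+e_{u'}$. Their likelihood ratio is thus at most $\exp(\alpha(3R+2\ln(1/\lambda)))=e^{\epsilon/2}$. ∎

## B. Proofs

Both upper bounds use the following facts.

**Lemma 4.** *(a) If $0\le\nu\le y$ pointwise for some $y\in\mathcal K$, then the $\nu$-median of a node $v$ gives each child mass at least $\frac12\left(\nu(v)-\frac1{64L}\right)$.*

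*(b) Suppose that $\bar x\in\mathcal K$, that $y_1$ is uniform, and that $y_{r+1}=\mathrm{Update}(y_r,B_r)$ for arbitrary sets $B_r$. Then $\sum_{r\le R}(y_r(B_r)-\bar x(B_r))\le R/2000$.*

*Proof.* (a) As the threshold increases, the difference between the children's masses runs from $-\nu(v)$ to $\nu(v)$ in steps of at most $2/(64L)$. At some threshold its absolute value is at most $1/(64L)$.

(b) The information projection onto a closed convex set containing $\bar x$ does not increase $\mathrm{KL}(\bar x\|\cdot)$ (Csiszár, 1975). Hence
$$\begin{aligned}\mathrm{KL}(\bar x\|y_{r+1})-\mathrm{KL}(\bar x\|y_r)&\le\eta\bar x(B_r)+\ln\big(1-(1-e^{-\eta})y_r(B_r)\big)\\&\le\eta\big(\bar x(B_r)-y_r(B_r)\big)+\eta^2/2.\end{aligned}$$
Since $\mathrm{KL}(\bar x\|y_1)\le\Lambda$, the required sum is at most $\Lambda/\eta+\eta R/2\le R/2000$. ∎

### B.1 Theorem 1: Most leaves can be balanced for the price of $p$ trees

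If $T\le p$, apply Lemma 2 with $\beta=1/100$. Here $TL\le n\le U$, so the error is $O(T\ln U/\epsilon)$, which is at most $m/4$ for large $C$.

Otherwise, build the grid and start from the uniform $y_1$. In each round $r\le R$:

1. Let $F_r$ be the forest of $y_r$-medians, and choose one of its trees uniformly.
2. Add independent Laplace noise $N_\ell$ of scale $4R/\epsilon$ to each leaf count $x(\ell)$ of that tree.
3. Let $B_r$ be the union of its leaves with noisy count below $7m/8$, and set $y_{r+1}=\mathrm{Update}(y_r,B_r)$.

Output $F_r$ for a uniformly random $r$. Each round is $\epsilon/(2R)$-DP, so the mechanism is $\epsilon$-DP.

Iterating Lemma 4(a) gives $ny_r(\ell)\ge63m/64$ for every leaf. For each leaf of the chosen tree, we claim that
$$\mathbf 1[\ell\text{ selected}]\,\big(ny_r(\ell)-x(\ell)\big)\ge\tfrac m8\mathbf 1[\ell\text{ light}]-|N_\ell|.$$
A selected light leaf makes the left side larger than $m/8$. Any other selected leaf has $x(\ell)<7m/8+|N_\ell|$. An unselected light leaf has $|N_\ell|\ge m/8$. The remaining case is trivial.

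Condition on a good grid, and let $\phi_r$ be the fraction of light leaves in $F_r$. Sum the claim over leaves, divide by $n$ and take expectations:
$$\mathbb E[y_r(B_r)-\bar x(B_r)]\ge\tfrac18\mathbb E\phi_r-\frac{4R}{\epsilon m}.$$
By Lemma 4(b), the unconditional expected light fraction of the output is at most
$$\frac1{400}+\frac8{2000}+\frac{32R}{\epsilon m}.$$
Since $R=O(pd)=O(p\ln U)$, this is below $1/100$ for large $C$. ∎

### B.2 Theorem 2: The first $p$ trees must each be paid for

Draw the dataset of Sec. 4.1 independently of the plan, and put $T'=\min\{T,p\}$. By averaging, some fixed set of $T'$ trees has expected light fraction at most $1/4$. We consider only these trees. By Markov's inequality, with probability at least $1/2$, at least half of their leaves are not light.

Let $A_i$ be the set of attributes $a$ for which these trees have a threshold on $a$ in slot $(i,z_{ia})$. Put $X=\sum_i|A_i|$, $\theta=2^{-40}$ and $c_1=\theta/128$. We first show that
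$$\Pr[X>c_1T'L]\ge1/4. \tag{3}$$

Each tree partitions the record indices into consecutive intervals. Call a leaf *inner* if it is not light and does not contain the last record of any cluster. If at least half of the leaves are not light, then at least $T'L/2-T'K=7T'L/16$ are inner.

An inner leaf lies within one cluster $i$. Some node $v$ separates its last record from the next record, which is also in cluster $i$. The attribute $a_v$ of that node therefore belongs to $A_i$. Within a tree, distinct inner leaves give distinct nodes, and the map $v\mapsto i$ is nondecreasing in the left-to-right order of the nodes. Each cluster contains at most 22 inner leaves per tree.

Suppose also that $X\le c_1T'L$. Then at most $L/128$ clusters have $|A_i|>\theta T'$, and they account for fewer than $3T'L/16$ inner leaves. After discarding these clusters, we find that the plan admits:

- sets $A'_1,\dots,A'_K\subseteq[p]$, each of size at most $\theta T'$; and
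- a nondecreasing partial map $v\mapsto i(v)$ in each tree, defined on at least $T'L/4$ nodes in total, with $a_v\in A'_{i(v)}$ at all those nodes.

This is a property of the plan alone, and we bound its probability. Put $\rho=\theta T'/p\le\theta$. There are at most $(e/\rho)^{\theta T'K}$ choices of sets, and at most $2^L2^{L+K}\le8^L$ maps per tree. Each fixed choice works with probability at most $\rho^{T'L/4}$. The total probability is at most
$$\big(8(e/\rho)^{\theta/16}\rho^{1/4}\big)^{T'L}\le\big(9\theta^{1/8}\big)^{T'L}\le1/4.$$
This proves (3).

Now fix any plan and any forest. Over the choice of the $z_{ia}$, the variable $X$ is a sum of independent indicators. Its mean is at most $T'L/V$, because each threshold lies in at most one slot. For large $d_0$ we have $V\ge n>e/c_1$, and the Chernoff bound gives
$$\Pr[X>c_1T'L]\le\big(e/(c_1V)\big)^{c_1T'L}.$$
Apply Lemma 1 for each plan and compare with (3):
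$$\epsilon n\ge c_1T'L\ln(c_1V/e)-\ln4.$$
Finally, $V\ge U^{1/3}/2$ and $U\ge2^{3d}$. For large $d_0$, dividing by $L$ gives $\epsilon m\ge cT'\ln U$. ∎

### B.3 Theorem 3: Local repair removes every light leaf

The bound $T\ln U$ follows from Lemma 2, as in B.1. For the other bound we may assume $T\ge p$. We begin with a statement that holds for every sequence of test outcomes.

**Lemma 5.** *Whenever Algorithm 1 makes a test, every node $w$ of height $k$ has $\nu(w)\ge\frac{15}{16}\cdot\frac{2^k}{L}$. Each round makes at most $4d^2TL$ tests.*

*Proof.* Masses only decrease during a round. At the time of a test, the scan and Lemma 4(a) therefore ensure that every child $w$ of a node $v$ satisfies
$$\nu(w)\ge(1-\gamma)\nu^0(w)\ge\frac{1-\gamma}2\left(\nu(v)-\frac1{64L}\right).$$
Each root has mass at least $63/64$. By induction down the tree,
$$\nu(w)\ge(1-\gamma)^{d-k}\,\frac{63}{64}\cdot\frac{2^k}L-\frac1{64L}\ge\frac{15}{16}\cdot\frac{2^k}L.$$

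Fix a tree and a height $k<d$. A node of height $k$ that causes its parent to be grown has lost mass more than $\frac{15}{16}\gamma2^k/L$ since its creation. It is then discarded, and $2^{k+1}$ leaves are created.

The nodes of height $k$ are disjoint at all times, and at most $1/64$ of the mass is deleted before the last scan. Such events therefore create at most
$$\frac{1/64}{\frac{15}{16}\gamma2^k/L}\cdot2^{k+1}\le3dL$$
leaves. Including the initial forest, a round creates at most $TL(1+3d^2)$ leaves, and each is tested at most once. ∎

Suppose first that $T\le p^d$. Since $\alpha=\Theta(\epsilon/(pd))$, the hypothesis gives
$$e^{\alpha m/16}\ge(2dT)^{C'}, \tag{4}$$
where $C'$ can be made arbitrarily large by increasing $C$. Condition on a good grid and on $Z=0$. These conditions fail with total probability at most $1/400+1/100$.

**No light leaf passes.** If $\ell$ is light, then $x(\ell\setminus B)<3m/4$, so its test passes with probability at most $\exp(-e^{\alpha m/16})$. There are at most $4d^2TLR$ tests. As $p\le T$, the logarithm of this number is $O(d+\ln T)$. By (4), the probability that any light leaf passes is at most $1/100$.

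A failed leaf loses all of its positive mass, so the next scan replaces it. Thus every leaf of a forest output in step 2 has passed its test.

**Some round outputs a forest.** Let $S$ be the sum of $\max\{x(Q)-7m/8,0\}$ over all failed sets $Q$ in all rounds. If $x(Q)=7m/8+t$ with $t>0$, the expected contribution of its test is at most
$$t\,\psi(x(Q))=te^{-\alpha t}e^{-\alpha m/16}\le e^{-\alpha m/16}/\alpha.$$
Therefore $\mathbb ES\le4d^2TLR\,e^{-\alpha m/16}/\alpha$.

Suppose that no round outputs a forest. The final set $B_r$ of round $r$ has $y_r(B_r)>1/64$ and is the disjoint union of that round's failed sets. Each such set has $y_r(Q)\ge15/(16L)$ by Lemma 5, so $7/(8L)\le\frac{14}{15}y_r(Q)$. It follows that
$$\sum_{r\le R}\big(y_r(B_r)-\bar x(B_r)\big)\ge\frac1{15}\sum_{r\le R}y_r(B_r)-\frac Sn\ge\frac R{1000}-\frac Sn.$$
Lemma 4(b) then forces $S\ge nR/2000$. By Markov's inequality and (4), this has probability at most
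$$\frac{8000\,d^2T\,e^{-\alpha m/16}}{\alpha m}\le\frac1{100}.$$
The total failure probability is below $1/10$.

**More than $p^d$ trees.** Run Algorithm 1 on the $p^d$ trees that use a single attribute per level. The threshold at a node, and the times at which it is recomputed, depend only on the history of $\nu$, the node's position and the attributes along its path, including its own. Two trees that agree on their first $k$ attributes therefore always agree on their first $k$ levels of thresholds.

Given an arbitrary plan, assign each node the threshold computed for its position and its sequence of path attributes. Every resulting leaf is a leaf of one of the $p^d$ trees, so it inherits their guarantee. ∎

### B.4 Theorem 4: The last light leaves cost $pd\ln T$

We use the construction of Sec. 4.2.

*Proof of Lemma 3.* Take $M/2$ independent uniform rows and their complements. Fix a set $A$ of size $b\ge\xi P$. By Hoeffding's inequality, a given pair has a member with more than $3b/4$ ones in $A$ with probability at most $2e^{-b/8}$. At most one member of a pair can have this property.

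By (1) and $d\le p^{1/4}$, we have $\xi P\ge p^{3/8}/544$ and $\ln M\le2p^{1/4}$. Thus $b\ge16\ln M$ for large $d_0$. Put $t=\lceil M/\sqrt W\rceil=\lceil q\sqrt W\rceil$. The probability that at least $t$ pairs have such a member is at most $(Me^{-b/8})^t\le e^{-bt/16}$.

There are at most $(e/\xi)^b$ sets of size $b$. Moreover, $\ln(e/\xi)=O(q+\ln d)$, whereas $t\ge q2^{d/4-2}$. For large $d_0$ we therefore have $t/16\ge\ln(e/\xi)+1$. The total failure probability is at most $\sum_{b\ge1}e^{-b}<1$. ∎

The next lemma says that any dense family of trees is very likely to contain one that sends most of a random set of clusters away from a given vertex.

**Lemma 6.** *Let $\mathcal S\subseteq[P]^h$ have density at least $\delta$. Let $i_{kj}$, for $k\in[h]$ and $j\in[q]$, be independent and uniform in $[M]$. Then*
$$\Pr\Big[\sum_{k,j}\chi(i_{kj},s_k)\ge\delta hq\ \text{ for all }s\in\mathcal S\Big]\le\big(2W^{-\delta/2}\big)^{hq}.$$
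*The same bound holds with $1-\chi$ in place of $\chi$.*

*Proof.* We reveal the indices one at a time and construct an element $s\in\mathcal S$. Define the density of a prefix as the fraction of its completions that lie in $\mathcal S$. We maintain that $(s_1,\dots,s_k)$ has density at least $\delta_k=\delta(1-\frac k{2h})$.

At stage $k$, let $A$ be the set of choices for $s_k$ that preserve this invariant. Averaging gives $\delta_{k-1}\le|A|/P+\delta_k$, so $|A|\ge\delta P/(2h)$.

Now reveal $i_{k1},\dots,i_{kq}$ in turn. If the revealed row has ones on more than $3/4$ of the current set $A$, record a *hit* and leave $A$ unchanged. Otherwise remove from $A$ the columns in which the row has a one. At the end of the stage, let $s_k=\min A$.

Each removal keeps at least a quarter of $A$, so $|A|\ge\xi P$ throughout. By Lemma 3, each index is a hit with conditional probability at most $W^{-1/2}$.

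The final $s$ has positive density, so it lies in $\mathcal S$. Only hits contribute to $\sum_{k,j}\chi(i_{kj},s_k)$. The event in the lemma therefore requires at least $\delta hq$ hits. A union bound over their positions gives probability at most $2^{hq}W^{-\delta hq/2}$.

Finally, $1-\chi$ has the same rows as $\chi$, in a different order. ∎

Fix a forest $F$ that has no light leaf on at least one dataset $D_\pi$. We will show that, for an absolute constant $c_2>0$,
$$\Pr_\pi[F\text{ has no light leaf on }D_\pi]\le\exp(-c_2\,pd\,hq\,L). \tag{5}$$
For any other forest, (5) is trivial.

**Step 1: Clusters reach their destinations.** Every column of $\chi$ has exactly $M/2$ ones. In each tree, a vertex is thus the destination of $hMw/2\le\frac{17}{32}2^{d-h}m$ cluster records.

Suppose that $F$ has no light leaf on $D_\pi$. We show by induction on $k\le h$ that level $k$ sends all bit-0 records left and all bit-1 records right.

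If a node at level $k$ sent a bit-0 record right, its left child would receive no ballast and no bit-1 record. By induction, that child would hold only cluster records whose destinations lie below it. There are at most $\frac{17}{32}2^{d-k}m$ of these. The child has $2^{d-k}$ leaves, so one of them would be light, a contradiction. The argument for bit-1 records is symmetric.

**Step 2: The forest relies on many windows.** Call a leaf *exposed* if it holds at most $5m/8$ ballast records. The ballast does not depend on $\pi$, so this is a property of $F$ alone. There are at most $n/2$ ballast records, so each tree has at least $L/5$ exposed leaves.

In tree $(s,a)$, the leaves below a vertex $v$ partition attribute $a$ into intervals. At most $W-1$ of these meet two or more windows. There are $2^hW=L/16$ pairs $(v,I)$ of a vertex and a window. Hence at least $L/5-L/16\ge L/8$ exposed leaves of the tree meet at most one window.

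Say that tree $(s,a)$ *marks* $(v,I)$ if some exposed leaf below $v$ meets window $I$ and no other. Marking also depends only on $F$.

Take any $\pi$ for which $F$ has no light leaf. Every exposed leaf then holds at least $m/8$ cluster records. By Step 1, those reaching $v$ in window $I$ belong to the $hq$ clusters
$$(e,\pi_{a,e}(I,j)),\qquad e\ni v,\ j\in[q]. \tag{6}$$
These clusters hold at most $17m$ records in total. There are two consequences.

1. Each pair $(v,I)$ accounts for at most 136 of the exposed leaves counted above. So every tree marks at least $L/1088$ pairs, which is a fraction $2\delta$ of all pairs.
2. If $(s,a)$ marks $(v,I)$, then at least $m/(8w)\ge\delta hq$ of the clusters (6) have destination $v$ in that tree.

The first consequence is a fact about $F$. The second is a necessary condition on $\pi$.

**Step 3: Few datasets meet this condition.** Fix a target $a$. Let $\mathcal S_{v,I}$ be the set of $s$ for which $(s,a)$ marks $(v,I)$. These sets have average density at least $2\delta$, so at least a fraction $\delta$ of them have density at least $\delta$. We can therefore choose at least $\delta L/32$ such pairs whose vertices all have the same parity.

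Temporarily replace the bijections $\pi_{a,e}$ by independent uniform functions. Distinct vertices of the same parity share no edge, and distinct windows use distinct arguments. The chosen pairs thus depend on disjoint sets of function values. By Lemma 6, condition 2 holds for all of them with probability at most $(2W^{-\delta/2})^{\delta hqL/32}$. Here we take $d_0$ large enough that $2W^{-\delta/2}\le1$.

A uniform function is a bijection with probability $M!/M^M\ge e^{-M}$. Conditioning all the functions to be bijections therefore multiplies probabilities by at most $e^{h2^{h-1}M}=e^{hqL/32}$. Under the true distribution, condition 2 holds for target $a$ with probability at most
$$\big(e\,2^{\delta}\,W^{-\delta^2/2}\big)^{hqL/32}.$$
Since $W\ge2^{d/2-4}$, this is at most $\exp(-2c_2\,d\,hq\,L)$ for large $d_0$. The conditions for different targets involve independent bijections, and there are at least $p/2$ targets. This proves (5).

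**Step 4: Choosing the parameters.** By (5) and Lemma 1, an $\epsilon$-DP mechanism avoids light leaves on the random dataset $D_\pi$ with probability at most $\exp(L(\epsilon m-c_2\,pd\,hq))$. For large $d_0$, this is below $1/2$ whenever
$$\epsilon m\le c_2\,pd\,hq/2. \tag{7}$$

Take
$$h=\min\{\lfloor d/2\rfloor,\ \lfloor\log_pT\rfloor-1\},\qquad q=\lfloor\tfrac1{16}\log_2p\rfloor.$$
Since $T\ge p^2$, we have $h\ge1$ and $h\ge\frac13\log_pT_*$. Hence $hq=\Omega(\ln T_*)$.

If $hq\le m$, then (1) holds, and the hypothesis of the theorem gives (7) for small $c$. Otherwise, $\epsilon m\le m<hq\le d\log_2p\le c_2pd/2$ for large $d_0$. In that case (1) and (7) both hold with $h=q=1$ instead. ∎

#### B.4.1 Corollary 4.1: The bounds match

The upper bound is Theorem 3, because $\ln(2dT_*)=O(\ln T_*)$ when $T\ge p\ge d^4$.

Conversely, suppose that every plan admits the guarantee. On a random plan, the expected fraction of light leaves is then at most $1/10$, so Theorem 2 gives $\epsilon m\ge c\min\{T,p\}\ln U$. When $T\ge p^2$, Theorem 4 also gives $\epsilon m>c\,pd\ln T_*$. Averaging these two inequalities and decreasing $c$ completes the proof. ∎
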